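\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{setup}{Setup}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\p}{\mathsf p}
\newcommand{\pc}{p_{\mathrm{coarse}}}
\newcommand{\pf}{p_{\mathrm{frag}}}
\newcommand{\Sx}{\mathbb S}

\title{Reversing Coagulation on Trees: Almost Polynomial-Time Inference
for Hierarchical Dirichlet Processes with Bounded Concentrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James~\cite{James} extended Pitman's coagulation-fragmentation duality to
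several groups and obtained explicit joint partition laws. Applying the
dual fragmentation to an observed partition is posterior inference, and it
involves exponentially many nested partitions. We study this problem in
hierarchies of any depth. Consider the hierarchical Dirichlet process on an
arbitrary finite tree, with observed species labels and concentration
parameters bounded by a constant. For every input of size $N$, we
approximate the marginal likelihood to relative error $\varepsilon$, and
sample the posterior nested partition to total variation error
$\varepsilon$, in randomized time
$(N/\varepsilon)^{O((\log\log(N/\varepsilon))^2)}$. The time is polynomial
if the tree has bounded degree, if it has three levels, or if the
concentrations are below an absolute constant. Exact evaluation is
\#P-hard already for three levels and unit concentrations. A
quasi-polynomial bound holds when the Ewens laws are replaced by
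efficiently computable partition laws within a constant factor of them.
\end{abstract}

\section{Introduction}

Hierarchical species sampling models are built by coagulation. Individuals
in each group are partitioned into blocks, blocks from different groups are
merged by a second random partition, and the operation may be repeated
along a tree. Only the final, coarse partition is observed. Inference
therefore asks for the reverse operation, which breaks the observed species
back into their hidden blocks.

For one group and suitably matched Poisson--Dirichlet laws, Pitman's
duality~\cite{Pit99} solves this problem: the coarse law has a closed form,
and its blocks fragment independently. James~\cite{James} established the
identity
$p_{\mathrm{coag}}\times p_{\mathrm{fine}}=\pf\times\pc$
for several groups and general subordinators, with likelihood evaluation
and simulation among its stated purposes. In his formulas the species
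fragment independently given a vector of latent sampling times, and at
fixed sample sizes this vector must be integrated out. The identity thus
describes the fragmentation operator but leaves open the cost of applying
it. For the gamma subordinator and two levels the cost is small. Iterating
the normalized gamma construction gives the hierarchical Dirichlet process
(HDP) of Teh, Jordan, Beal and Blei~\cite{Teh}, where every internal vertex
couples all the species below it.

This paper shows that, for bounded concentration parameters, the
fragmentation can nevertheless be carried out on every tree and for all
data. There are three contributions.
\begin{enumerate}
\item \textbf{An algorithm for arbitrary depth.} Approximate likelihood
evaluation and posterior sampling for the HDP take almost polynomial time,
and polynomial time in several natural regimes
(Theorems~\ref{thm:main} and~\ref{thm:poly}).
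\item \textbf{Other subordinators.} A quasi-polynomial bound holds for
efficiently computable partition laws comparable to Ewens's, and in
particular for a class of Poisson--Kingman laws
(Theorem~\ref{thm:general}).
\item \textbf{Hardness of exact evaluation.} From three levels on, the
exact likelihood is \#P-hard (Theorem~\ref{thm:exact}).
\end{enumerate}

\subsection{Nested Exchangeable Partitions on a Tree}

Write $(a)_n=a(a+1)\cdots(a+n-1)$. The Ewens exchangeable partition
probability function (EPPF) with concentration $\theta>0$ is
\[
 \p_\theta(c_1,\dots,c_K)
 =\frac{\theta^K\prod_i(c_i-1)!}{(\theta)_{c_1+\dots+c_K}} .
\]
We evaluate an EPPF either at a partition or at its vector of block sizes.

\begin{setup}[Coagulation and Fragmentation along a Tree]
Let $\mathbb T$ be a finite tree with root $o$. Each vertex $v$ carries a
finite set of individuals and the EPPF $\p_v$ of an infinite exchangeable
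partition.

\textbf{Coagulation.} Work upward from the leaves. The \emph{customers} at
$v$ are its own individuals and the tables of its children. They are
partitioned into \emph{tables} by a \emph{seating} $\omega_v$, drawn
independently from $\p_v$. The tables at $o$ induce a partition $\pi$ of all
the individuals into \emph{species}.

\textbf{Fragmentation.} Let $\pc(\pi)$ be the probability of $\pi$, and let
$\pf(\cdot\mid\pi)$ be the conditional law of $\omega=(\omega_v)$. For every
$\omega$ that induces $\pi$,
\begin{equation}\label{eq:duality}
 \prod_{v\in\mathbb T}\p_v(\omega_v)=\pf(\omega\mid\pi)\,\pc(\pi).
\end{equation}
\end{setup}

When $\p_v=\p_{\theta_v}$ this is the Chinese restaurant franchise of the
HDP~\cite{Teh}: the individuals at $v$ are sampled from $G_v$, a Dirichlet
process with base measure $\theta_vG_{\mathrm{parent}(v)}$, and the root has
a diffuse base measure. Then $\pc$ is the marginal likelihood. Predictive
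probabilities are ratios of two of its values.

Throughout we fix constants $\Theta>0$ and $\Lambda\ge1$, and assume that
the input includes rational numbers $\theta_v\in(0,\Theta]$ with
\begin{equation}\label{eq:compare}
 \Lambda^{-1}\p_{\theta_v}\le\p_v\le\Lambda\,\p_{\theta_v}
 \quad\text{on all finite partitions.}
\end{equation}
The HDP is the case $\Lambda=1$. The \emph{size} $N\ge16$ of the input is an
upper bound on the number of individuals, the number of vertices, and the
numerators and denominators of the $\theta_v$.

\subsection{Main Results}

Let $0<\varepsilon<1/2$ and $L=\log(N/\varepsilon)$. A randomized algorithm
\emph{reverses the coagulation to accuracy $\varepsilon$} if, given the tree
and any $\pi$, it returns
\begin{enumerate}
\item[(a)] a number $Z$ with $|Z/\pc(\pi)-1|\le\varepsilon$ with probability
at least $1-\varepsilon$, and
\item[(b)] a family $\omega$ whose law is within $\varepsilon$ of
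$\pf(\cdot\mid\pi)$ in total variation.
\end{enumerate}
Constants $C$ depend only on $\Theta$ and $\Lambda$, and may change from
line to line.

\begin{thm}[The HDP on an Arbitrary Tree]\label{thm:main}
Let $\p_v=\p_{\theta_v}$ with all $\theta_v\le\Theta$. Let $\Delta\ge2$ bound
the number of non-leaf children of each vertex. Then the coagulation can be
reversed to accuracy $\varepsilon$ in time
\[
 (N/\varepsilon)^{C}\,\Delta^{C(\log L)^2}.
\]
\end{thm}

\begin{thm}[Polynomial Regimes]\label{thm:poly}
There is an absolute constant $\theta_*>0$ such that, in the setting of
Theorem~\ref{thm:main}, time $(N/\varepsilon)^C$ suffices in each of the
following cases.
\begin{enumerate}
\item[(i)] $\Delta\le2N^{1/(\log\log N)^2}$. For large $N$ this includes
every family of trees of bounded degree.
\item[(ii)] The tree has at most three levels: every vertex is within
distance two of the root.
\item[(iii)] All $\theta_v\le\theta_*$, with no restriction on the tree.
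\end{enumerate}
\end{thm}

\begin{thm}[Partition Laws Comparable to Ewens's]\label{thm:general}
Assume \eqref{eq:compare} with all $\theta_v\le\Theta$. Suppose each $\p_v$
can be evaluated to $t$ significant bits in time polynomial in $N$ and $t$.
Then the coagulation can be reversed to accuracy $\varepsilon$ in time
$(N/\varepsilon)^{O((\log N)^2)}$. Condition \eqref{eq:compare} holds, with
$\Lambda=(b/a)^\Theta$, for the Poisson--Kingman partition of any driftless
subordinator whose L\'evy density satisfies
\begin{equation}\label{eq:levy}
 \theta_v e^{-bs}\le s\,\tau_v(s)\le\theta_v e^{-as}\qquad(s>0),
\end{equation}
where $0<a\le b$ are fixed.
\end{thm}

\begin{thm}[Exact Evaluation]\label{thm:exact}
Computing $\pc(\pi)$ exactly for the HDP with three levels and all
$\theta_v=1$ is \#P-hard under polynomial-time Turing reductions.
\end{thm}

\begin{rem}[Scope]
We do not obtain polynomial time for every $\Theta$ on every tree, and we do
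not treat concentrations that grow with $N$. The species are observed, so
mixture models with a further layer of noise are not covered. Our exponents
are large and depend on $\Theta$; the theorems bound the complexity of the
problem and are not offered as practical samplers.
\end{rem}

\subsection{Relation to Earlier Work}

The Gibbs samplers of~\cite{Teh} are the standard tools for the HDP.
Partition laws and posterior representations for general two-level
hierarchies appear in~\cite{BCR,CLOP}, and mixed Poisson representations
in~\cite{James,JLP}. Catalano and Del Sole~\cite{CD} give an exact sampler
for the two-level HDP with a gamma prior on the concentration. With two
levels the sum of \eqref{eq:duality} factorizes over species once the total
number of customers at the root is fixed, so it can be computed by
convolution. For deeper trees, direct dynamic programming is exponential in
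either the number of species or the number of internal vertices. We know of
no earlier subexponential worst-case guarantee for three or more levels.

Our upward pass is a form of the divide-and-conquer sequential Monte Carlo
method of Lindsten et al.~\cite{DCSMC}, analysed in~\cite{KCJ}, and its
martingale analysis is of a standard kind. We use known algorithms for
log-concave densities~\cite{AK,LV}. Enumerating a few directions in which a
measure is badly behaved is also a known idea; compare~\cite{KLR} for Ising
models. The new part is the proof that an HDP vertex has very few such
directions, whatever its degree and whatever lies below it.

\subsection{Blueprint and Outline}

A vertex has only about $\Theta\log N$ more tables than species. In
Section~\ref{sec:rec} we deduce that any subtree can be replaced by
polynomially many sampled configurations. The difficulty is to combine these
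samples at a vertex with many children. Each child containing species $l$
contributes a factor $q_l$, the mass of that species, to the posterior
density. Section~\ref{sec:merge} shows that the curvature of these factors
overcomes the interaction between species, except in a few coordinates of
large mass. The number of such coordinates is governed by the variance of
the logarithms of the customer counts, which we bound in
Section~\ref{sec:dir}. Sections~\ref{sec:PK} and~\ref{sec:hard} prove
Theorems~\ref{thm:general} and~\ref{thm:exact}.

Real quantities in the algorithms are computed to polynomially many bits.
The rounding errors are absorbed in the stated tolerances.

\section{A Recursion for the Fragmentation Operator}\label{sec:rec}

Fix $\pi$, label its species $1,\dots,r$, and delete all subtrees that
contain no individual. Let $n_{v,l}$ count the individuals of species $l$ at
$v$, and let $A_v$ be the set of species present in the subtree rooted at
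$v$. For $l\in A_v$ put
\[
 k_{v,l}=n_{v,l}+\#\{\text{children }c\text{ of }v:\ l\in A_c\}\ \ge1 .
\]
Let $\Sx=\{p\in[0,\infty)^r:\sum_lp_l\le1\}$. For a vector $z$ indexed by a
set of species, write $p^z=\prod_lp_l^{z_l}$ and $|z|=\sum_lz_l$.

A seating is \emph{pure} if no table mixes species. A family $\omega$
induces $\pi$ exactly when all its seatings are pure and the root has one
table per species. Let $\Omega_v$ be the set of families of pure seatings at
the strict descendants of $v$; for a leaf it is a single point. Each
$\xi\in\Omega_v$ determines the vector $y(\xi)=(y_l)_{l\in A_v}$ of customer
counts at $v$, and $|y|\le N$. A pure seating $\sigma$ of these customers
has a vector $x(\sigma)$ of table counts, and
$e(\sigma)=\sum_{l\in A_v}(x_l-1)$ \emph{extra tables}.

An element of $\Omega_v$ is a list $\xi=(\xi_c,\sigma_c)_c$ over the
children of $v$, with $\xi_c\in\Omega_c$ and $\sigma_c$ a pure seating at
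$c$. Extending $x(\sigma_c)-1$ by zero outside $A_c$, we have
\begin{equation}\label{eq:counts}
 y(\xi)=k_v+\sum_c\bigl(x(\sigma_c)-1\bigr).
\end{equation}
The \emph{merge} of finite measures $\nu_c$ on $\Omega_c$ is the measure
\begin{equation}\label{eq:merge}
 \mathsf M_v(\xi)=\p_v(y(\xi))\prod_c\nu_c(\xi_c)
 \frac{\p_c(\sigma_c)}{\p_c(y(\xi_c))},\qquad\xi\in\Omega_v .
\end{equation}
It is linear in each $\nu_c$. If we merge successively at all vertices, the
denominators cancel, and by \eqref{eq:duality} the measure obtained at the
root is $\pc(\pi)\pf(\cdot\mid\pi)$.

\subsection{The Influence of a Subtree}

Define
\[
 w_v(y,p)=\sum_{\sigma\text{ pure}}\frac{\p_v(\sigma)}{\p_v(y)}\,
 p^{x(\sigma)-1},\qquad
 m_c(p)=\sum_{\xi\in\Omega_c}\nu_c(\xi)\,w_c(y(\xi),p),\qquad p\in\Sx .
\]
A \emph{$p$-seating} is a pure seating drawn with probability proportional
to its term in $w_v(y,p)$. In the Ewens case,
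\begin{equation}\label{eq:w}
 w_v(y,p)=\prod_{l\in A_v}\prod_{i=1}^{y_l-1}
 \Bigl(1+\frac{\theta_vp_l}{i}\Bigr).
\end{equation}
A $p$-seating then consists of independent Chinese restaurant processes with
concentrations $\theta_vp_l$. In particular $x_l-1$ is a sum of independent
Bernoulli variables with means $\theta_vp_l/(i+\theta_vp_l)$, for
$1\le i<y_l$.

\begin{lem}[Few Extra Tables]\label{lem:few}
Let $R=\Lambda^2(eN)^\Theta$. For $|y|\le N$ and $p\in\Sx$:
\begin{enumerate}
\item[(a)] $1\le w_v\le R$;
\item[(b)] a $p$-seating satisfies $\Prob(e(\sigma)>b)\le R\,2^{-b}$;
\item[(c)] $0\le\partial_lw_v\le C(\log N)w_v$ and
$0\le\partial_l\partial_jw_v\le C(\log N)^2w_v$.
\end{enumerate}
\end{lem}

\begin{proof}
In the Ewens case, use \eqref{eq:w}, $\sum_lp_l\le1$ and
$\sum_{i<N}1/i\le\log(eN)$. These give (a) and (c). They also give
$\E\,2^{e(\sigma)}\le(eN)^\Theta$, and hence (b). In general, $w_v$ has
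constant term one, and its coefficients are within a factor $\Lambda^2$ of
those of \eqref{eq:w}. The law of a $p$-seating has density at most
$\Lambda^2$ with respect to its Ewens counterpart.
\end{proof}

\begin{lem}[The Weight of the Rest of the Tree]\label{lem:outside}
Fix a vertex $v$. Attach finite measures to all children of strict ancestors
of $v$ that lie off the path from $o$ to $v$. Attach a measure $\nu$ to $v$,
and merge upward along the path. The total mass at the root is
\[
 \sum_{\xi\in\Omega_v}\nu(\xi)\int_{\Sx}w_v(y(\xi),p)\,\Gamma_v(dp)
\]
for a finite measure $\Gamma_v$ that does not depend on $\nu$.
\end{lem}

\begin{proof}
For $v=o$ take the point mass at $0$. Suppose the claim holds at a vertex
$u$; we prove it for the children of $u$.

Call a function of $y\in\{1,2,\dots\}^{A_u}$ a \emph{moment function} if it
equals $\int q^{y-1}\Gamma(dq)$ for a finite measure $\Gamma$ on $\Sx$. These
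functions form a convex cone. The cone is closed under pointwise limits,
since $\Sx$ is compact and the value at $y=(1,\dots,1)$ is the total mass.

Let $p$ have positive coordinates. Colour each block of an infinite
$\p_u$-partition independently, with colour $l$ with probability $p_l$ and
with a neutral colour otherwise. The colours of the integers are
exchangeable. A given colour sequence with counts $y$ has probability
$\sum_\sigma\p_u(\sigma)p^{x(\sigma)}$. By de Finetti's theorem this equals
$\E\,Q^y$ for a random $Q\in\Sx$. Thus $\p_u(y)w_u(y,p)$ is a moment
function. By closure this holds for all $p\in\Sx$, and after integration
against $\Gamma_u$.

Let $\Gamma$ represent the integrated function. By \eqref{eq:counts} and
\eqref{eq:merge}, the total mass at the root is
$\int q^{k_u-1}\prod_cm_c(q)\,\Gamma(dq)$. This has the required form for
each child $c$.
\end{proof}

\subsection{Thinning the Recursion}

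The following \emph{ideal algorithm} has an integer parameter $M$. Visit the
vertices, children before parents. At $v$, form the merge of the probability
measures already attached to its children, and let $z_v$ be its mass. If
$v\ne o$, draw $M$ independent samples from $\mathsf M_v/z_v$ and attach
their empirical law $\nu_v$ to $v$. At the root, draw a single sample. Return
this sample and $Z=\prod_vz_v$.

\begin{prop}[Accuracy of the Ideal Algorithm, cf.~\cite{KCJ,DCSMC}]
\label{prop:ideal}
Both $\E|Z/\pc(\pi)-1|$ and the total variation distance between the law of
the returned sample and $\pf(\cdot\mid\pi)$ are at most
$(e^{NR/M}-1)^{1/2}$.
\end{prop}

\begin{proof}
Multiply each $\nu_v$ by the product of the $z_u$ over the subtree rooted at
$v$. After $j$ non-root vertices have been visited, merge exactly at all
remaining vertices. Let $\mu_j$ be the resulting measure at the root, and
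$Z_j$ its mass. Then $\mu_0=\pc(\pi)\pf(\cdot\mid\pi)$. The final measure
$\mu$ has mass $Z$, and the returned sample is drawn from $\mu/Z$.

Each step replaces one measure by a conditionally unbiased estimate. By
multilinearity, $(\mu_j)$ is a martingale. By Lemmas~\ref{lem:outside}
and~\ref{lem:few}(a), conditionally on the past, $Z_j/Z_{j-1}$ is an average
of $M$ independent variables with mean one and values in $[0,R]$. Its
conditional variance is at most $R/M$. Hence
$\E(Z/Z_0)^2\le(1+R/M)^N$, which gives the first bound. For any set $B$ of
configurations,
\[
 \Bigl|\E\frac{\mu(B)}{Z}-\frac{\mu_0(B)}{Z_0}\Bigr|
 =\Bigl|\E\Bigl[\frac{\mu(B)}{Z}\Bigl(1-\frac Z{Z_0}\Bigr)\Bigr]\Bigr|
 \le\E\Bigl|1-\frac Z{Z_0}\Bigr| .\qedhere
\]
\end{proof}

\section{The Merge at a Single Vertex}\label{sec:merge}

The merge at a vertex with $J$ children ranges over up to $M^J$ combinations
of stored samples, so it cannot be listed. We use the following result on
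log-concave densities.

\begin{thm}[Log-Concave Sampling and Integration, cf.~\cite{AK,LV}]
\label{thm:LC}
Let $K\subset[0,1]^n$ be a rational polytope containing a given ball of
radius $1/T$. Let $\phi$ be concave and $T$-Lipschitz on $K$, and given by an
evaluation oracle. In randomized time polynomial in $n$, $T$, $1/\delta$ and
the description of $K$, one can sample from the density proportional to
$e^\phi$ on $K$ to total variation error $\delta$, and estimate
$\int_Ke^\phi$ to relative error $\delta$ with probability $1-\delta$.
\end{thm}

\subsection{A Curvature Inequality}

Fix $v$, and write $A,k,\theta$ for $A_v,k_v,\theta_v$. Vectors $q,h$ are now
indexed by $A$, and $q_0=1-\sum_{l\in A}q_l$. Given probability measures
$\nu_c$ at the children, put
\[
 f_0(q)=q^{k-1}\prod_cm_c(q).
\]
Write $\partial_h^2$ for the second derivative in direction $h$. For
$\kappa\ge1/6$ and $d\ge1$, we say that \emph{condition
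$\mathrm H(\kappa,d)$} holds if $\log m_c$ is concave for all but at most $d$
children, and each of the remaining children satisfies
\begin{equation}\label{eq:H}
 \partial_h^2\log m_c(q)\le\kappa\Bigl(\sum_{l\in A_c}|h_l|\Bigr)^2
 \quad\text{for all $h$ and all $q$ in the simplex.}
\end{equation}

\begin{lem}[Few Non-Concave Coordinates]\label{lem:curv}
Assume $\mathrm H(\kappa,d)$ and let $\eta=1/(6\kappa)$. Let $S\subset A$ have
at most $1/\eta$ elements. At any interior point $q$ of the simplex with
$q_l\le\eta$ for all $l\in A\setminus S$,
\begin{equation}\label{eq:curv}
 \partial_h^2\log f_0(q)\le
 3\kappa\|h\|_1^2+18\kappa^2d\sum_{l\in S}h_l^2 .
\end{equation}
\end{lem}

\begin{proof}
Split $A\setminus S$ into $P$, where $k_l=1$, and $T$, where $k_l\ge2$. Write
$|h|_U=\sum_{l\in U}|h_l|$. All sums over $c$ below run over the children for
which $\log m_c$ is not concave.

A species in $P$ belongs to at most one child, so
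$\sum_c|h|_{A_c\cap P}^2\le\|h\|_1^2$. A species $l\in T$ belongs to at most
$k_l\le2(k_l-1)$ children, and $\sum_{l\in T}q_l^2\le\eta$. The
Cauchy--Schwarz inequality therefore gives
\[
 \sum_c|h|_{A_c\cap T}^2\le2\eta\sum_{l\in T}(k_l-1)\frac{h_l^2}{q_l^2},
 \qquad
 \sum_c|h|_{A_c\cap S}^2\le\frac d\eta\sum_{l\in S}h_l^2 .
\]
The sum of the right sides of \eqref{eq:H} is at most $3\kappa$ times the
total of these three bounds. Since $6\kappa\eta=1$, the contribution of $T$
is cancelled by $\partial_h^2\log q^{k-1}=-\sum_l(k_l-1)h_l^2/q_l^2$.
\end{proof}

The first term of \eqref{eq:curv} does not grow with the number of children.
The second does, but it involves at most $6\kappa$ coordinates.

\subsection{Sampling the Merge}

\begin{prop}[Cost of One Merge]\label{prop:merge}
Suppose each $\nu_c$ has at most $M$ atoms and $\mathrm H(\kappa,d)$ holds.
Let $0<\delta<1/2$ and $\ell=\log(N/\delta)$. One can sample the normalized
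merge to total variation error $\delta$, and estimate its mass to relative
error $\delta$ with probability $1-\delta$, in
\[
 (NM/\delta)^C\bigl((1+\kappa)\,d\,\ell\bigr)^{C\kappa}
\]
steps. Evaluating $w_c$ or $\p_v$, or drawing a $q$-seating, counts as one
step.
\end{prop}

\begin{proof}
\emph{Step 1: an auxiliary law.} Consider the measure
\begin{equation}\label{eq:aux}
 \mathsf J(dq,\xi)=q_0^\theta\,q^{y(\xi)-1}\prod_c\nu_c(\xi_c)
 \frac{\p_c(\sigma_c)}{\p_c(y(\xi_c))}\,dq .
\end{equation}
By \eqref{eq:counts}, its $q$-marginal has density $f=q_0^\theta f_0$. Given
$q$, the children are independent: $\xi_c$ has law proportional to
$\nu_c(\xi_c)w_c(y(\xi_c),q)$, and $\sigma_c$ is a $q$-seating. Given $\xi$,
the vector $(q,q_0)$ is Dirichlet with parameters $(y(\xi),\theta+1)$. The
Dirichlet integral gives
\[
 \mathsf M_v(\xi)=\rho(y(\xi))\int\mathsf J(dq,\xi),\qquad
 \rho(y)=\frac{\p_v(y)}{\p_\theta(y)}\,\theta^{\#A-1}(\theta+|y|).
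\]
The values of $\rho$ lie in a known interval whose endpoints have ratio at
most $CN$. Rejection sampling and averaging of $\rho$ therefore reduce our
task, at polynomial cost, to sampling from and integrating $f$ to accuracy
$\delta'=\delta/(CN)$.

\emph{Step 2: truncation.} If every child has at most $b$ extra tables, then
$y_l\le(1+b)k_l$ for all $l$. By Lemma~\ref{lem:few}(b),
\begin{equation}\label{eq:tail}
 \Prob\bigl(y_l>(1+b)k_l\text{ for some }l\bigr)\le CN^2R\,2^{-b},
\end{equation}
both under normalized $\mathsf J$ and under the normalized merge. Take
$b=C\ell$ with $C$ large, $B=\lceil2(1+b)\rceil$, and
\[
 K=\bigl\{q:\ q_0\ge t_0,\ \ t_0\le q_l\le Bk_l/|k|\ \ (l\in A)\bigr\},
 \qquad t_0=\frac{\delta}{C\kappa N^3}.
\]

We claim that $K$ carries all but a fraction $\delta'/2$ of $\int f$. Given
$y$, all the Dirichlet parameters are at least one, so each coordinate is
below $t_0$ with probability at most $(N+\Theta+1)t_0$. Also $q_l$ is
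stochastically smaller than the $y_l$-th order statistic of $|y|$ uniform
variables. If $y_l\le(1+b)k_l$ and $t=Bk_l/|k|<1$, then $|y|\ge|k|$ and
Chernoff's bound give
\[
 \Prob(q_l>t\mid y)\le\Prob\bigl(\mathrm{Bin}(|y|,t)<y_l\bigr)\le e^{-B/8}.
\]
A union bound with \eqref{eq:tail} proves the claim.

\emph{Step 3: log-concave pieces.} Let
\[
 \mathcal E(q)=\sum_{l\in A}q_l\log\frac{q_l|k|}{k_l}.
\]
On $K$ we have $-1\le\mathcal E\le\log B$, and
$\partial_h^2\mathcal E=\sum_lh_l^2/q_l\ge\|h\|_1^2$.

A coordinate can exceed $\eta$ on $K$ only if $k_l>\eta|k|/B$. At most
$B/\eta$ species have this property. Let $S$ range over the sets of at most
$1/\eta$ such species. Let $a$ range over a grid in $[0,1]^S$ of mesh
$\min\{1,(54\kappa^3d)^{-1/2}\}$. Define
\[
 f_{S,a}(q)=f(q)\exp\Bigl(-3\kappa\mathcal E(q)
 -9\kappa^2d\sum_{l\in S}(q_l-a_l)^2\Bigr)
\]
on $K_S=\{q\in K:q_l\le\eta\text{ for }l\in A\setminus S\}$, and set it to
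zero elsewhere. There are at most $((1+\kappa)d\ell)^{C\kappa}$ pairs
$(S,a)$.

By Lemma~\ref{lem:curv}, each $\log f_{S,a}$ is concave on $K_S$. By
Lemma~\ref{lem:few}(c), its Lipschitz constant is polynomial in
$N,\kappa,d$ and $1/\delta$. With $u=\frac12\min(\eta,1/|k|)$, the polytope
$K_S$ contains the ball of radius $u/2$ about $(u,\dots,u)$. So
Theorem~\ref{thm:LC} applies to every piece.

\emph{Step 4: recombination.} Let $F=\sum_{S,a}f_{S,a}$. For $q\in K$, take
$S=\{l:q_l>\eta\}$ and the grid point $a$ nearest to $(q_l)_{l\in S}$. The
quadratic term in the exponent is then at most one. Hence, on $K$,
\[
 e^{-1}B^{-3\kappa}\le F/f\le
 e^{3\kappa}\bigl((1+\kappa)d\ell\bigr)^{C\kappa}.
\]
Let $T$ be the ratio of these two bounds. Apply Theorem~\ref{thm:LC} to every
piece with accuracy $(\delta/(NT))^C$. This lets us integrate $F$ and sample
from it. Rejection with weight $f/F$ then samples from $f$ on $K$, and
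averaging $f/F$ estimates $\int_Kf$. The number of trials is polynomial in
$T$, $N$ and $1/\delta$, which gives the stated cost.
\end{proof}

\begin{cor}[Implementing the Ideal Algorithm]\label{cor:impl}
Take $M=\lceil(N/\varepsilon)^{C_0}\rceil$, with $C_0=C_0(\Theta,\Lambda)$
large. Suppose that, for given $\kappa$ and $d$, the ideal algorithm
satisfies $\mathrm H(\kappa,d)$ at every vertex with probability at least
$1-\varepsilon/4$. Then the coagulation can be reversed to accuracy
$\varepsilon$ in $(N/\varepsilon)^C((1+\kappa)dL)^{C\kappa}$ steps.
\end{cor}

\begin{proof}
Choose $C_0$ so that the bound in Proposition~\ref{prop:ideal} is at most
$\varepsilon^2/10$. The ideal estimate then has relative error above
$\varepsilon/2$ with probability at most $\varepsilon/5$.

Use Proposition~\ref{prop:merge}, with $\delta=\varepsilon/(100NM)$, for every
sample and every mass. Abort with an arbitrary output if a call exceeds its
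time bound. While $\mathrm H(\kappa,d)$ holds, each of the at most $NM$
samples can be coupled to its ideal counterpart with failure probability at
most $\delta$. The mass estimates all succeed except with probability
$N\delta$, and together they contribute relative error at most $2N\delta$.
Adding these errors proves the corollary.
\end{proof}

\section{The Dirichlet Case}\label{sec:dir}

In this section $\Lambda=1$. By \eqref{eq:w}, each step counted in
Corollary~\ref{cor:impl} takes polynomial time. It remains to bound $\kappa$.

\subsection{Spread and Curvature}

For a probability measure $\nu$ on $\Omega_v$ and $p\in\Sx$, let $\nu^p$ be
the law proportional to $\nu(\xi)w_v(y(\xi),p)$. Define the \emph{spread}
$D(\nu)$ by
\[
 D(\nu)^2=\sup_{p\in\Sx}\ \max_{l\in A_v}\ \Var_{\nu^p}(\log y_l).
\]
At a leaf the spread is zero.

\begin{lem}[The Hessian of a Child's Contribution]\label{lem:hess}
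Let $\kappa_c=4\theta_c^2D(\nu_c)^2$, and put
$g_l=\theta_c\sum_{1\le i<y_l}(i+\theta_cq_l)^{-1}$ for $l\in A_c$. Then
$\Var_{\nu_c^q}(g_l)\le\kappa_c$, and \eqref{eq:H} holds with $\kappa_c$ in
place of $\kappa$. Every entry of the Hessian of $\log m_c$ has absolute
value at most $\kappa_c+2\Theta^2$.
\end{lem}

\begin{proof}
Since $1/i\le2\log(1+1/i)$, the quantity $g_l$ is a $2\theta_c$-Lipschitz
function of $\log y_l$. This gives the variance bound. Differentiating
\eqref{eq:w}, with expectations under $\nu_c^q$, we obtain
$\partial_l\log m_c=\E g_l$ and
\[
 \partial_l\partial_j\log m_c=\Cov(g_l,g_j)
 -\mathbf 1_{\{l=j\}}\,\E\sum_{1\le i<y_l}
 \frac{\theta_c^2}{(i+\theta_cq_l)^2}.
\]
The remaining claims follow from $|\Cov(g_l,g_j)|\le\kappa_c$ and
$\sum_ii^{-2}<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and
Theorem~\ref{thm:poly}(i)]
Take $b=CL$ in \eqref{eq:tail}; that estimate did not use
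$\mathrm H(\kappa,d)$. With probability at least $1-\varepsilon/4$, every
sample stored by the ideal algorithm at every vertex $v$ satisfies
\[
 k_{v,l}\le y_l\le(1+b)\,k_{v,l}\qquad(l\in A_v).
\]
On this event all spreads are at most $\log(1+b)$. By Lemma~\ref{lem:hess},
$\log m_c$ is concave for every leaf $c$, and $\mathrm H(\kappa,\Delta)$ holds
everywhere with $\kappa=C(\log L)^2$. Apply Corollary~\ref{cor:impl}. The
factor $((1+\kappa)L)^{C\kappa}$ is $\exp(O((\log L)^3))$, which is at most
$(N/\varepsilon)^C$. This proves Theorem~\ref{thm:main}.

In case (i), $\log N/(\log\log N)^2\le CL/(\log L)^2$. Hence
$\Delta^{C(\log L)^2}\le(N/\varepsilon)^C$.
\end{proof}

\subsection{Propagation of Bounded Spread}

For the other polynomial regimes we need a spread that does not grow with
$N$. We use two classical facts. The first is the Pr\'ekopa--Leindler
inequality~\cite{Prekopa}. The second is that, for a positive random variable
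$X$ with a log-concave density, $t\mapsto\E X^t/\Gamma(1+t)$ is log-concave on
$(-1,\infty)$; see~\cite{Borell}. In particular,
\begin{equation}\label{eq:borell}
 \E X^2\le2(\E X)^2,\qquad \E X^{-1/2}\le\sqrt\pi\,(\E X)^{-1/2}.
\end{equation}

\begin{prop}[Spread of a Merge]\label{prop:spread}
There is a constant $D_0(\Theta)$ with the following property. If
$24\theta_c^2D(\nu_c)^2\le1$ for every child $c$ of $v$, then the normalized
merge at $v$ has spread at most $D_0(\Theta)$.
\end{prop}

\begin{proof}
Fix $p\in\Sx$. Put $s_l=\theta p_l$ for $l\in A$, and
$s_0=\theta-\sum_{l\in A}s_l\ge0$. Let $\Prob_1$ be the probability law
obtained from \eqref{eq:aux} on replacing $q_0^\theta$ by $q_0^{s_0}q^s$ and
normalizing. Integrating out $q$ produces the factor
$\prod_l\Gamma(y_l+s_l)/\Gamma(\theta+|y|+1)$. On the other hand,
$\p_\theta(y)w_v(y,p)$ is proportional to
$\prod_l\Gamma(y_l+s_l)/\Gamma(\theta+|y|)$. Thus the merge tilted by
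$w_v(\cdot,p)$ has density
\[
 \beta=\frac{\theta+|y|}{\E_1(\theta+|y|)}
\]
with respect to the $\xi$-marginal of $\Prob_1$.

\emph{Step 1: affine functions of $q$.} Under $\Prob_1$, the density of $q$ is
proportional to $f_1=q_0^{s_0}q^sf_0$. We have $\kappa_c\le1/6$ for every
child. Lemma~\ref{lem:curv}, with $\eta=1$ and $S=\emptyset$, gives
$\partial_h^2\log f_1\le\frac12\|h\|_1^2$. The simplex has $\ell^1$-diameter
at most two, so
\[
 f_1(tq+(1-t)q')\ge e^{-1/4}f_1(q)^tf_1(q')^{1-t}\qquad(0<t<1).
\]

Let $X$ be a positive affine function of $q$. If it is not constant, the
Pr\'ekopa--Leindler inequality on its level sets shows that its density $g$
satisfies the same inequality. In dimension one, the least log-concave
majorant $g^*$ of $g$ is a supremum over two-point combinations. Hence
$g\le g^*\le e^{1/4}g$. Applying \eqref{eq:borell} to the normalization of
$g^*$, we find $a>0$ such that
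\begin{equation}\label{eq:mom}
 \E_1X^2\le Ca^2,\qquad\E_1X^{-1/2}\le Ca^{-1/2}.
\end{equation}
This also holds when $X$ is constant.

\emph{Step 2: customer counts.} For a nonempty $U\subset A$, let
$Y=\sum_{l\in U}y_l$ and $k_U=\sum_{l\in U}k_l$. At most $k_U$ children
contain a species in $U$. Given $q$ and $\xi_c$, the number of extra tables of
$c$ with species in $U$ is a sum of independent Bernoulli variables. Its mean
is $\sum_{l\in U\cap A_c}q_lg_l$. Consequently,
\[
 \mu(q):=\E_1[Y\mid q]
 =k_U+\sum_c\sum_{l\in U\cap A_c}q_l\,\partial_l\log m_c(q).
\]
The children are independent given $q$, so Lemma~\ref{lem:hess} gives
\[
 \Var_1(Y\mid q)\le\bigl(\mu(q)-k_U\bigr)+k_U/6\le\mu(q).
\]
Since $Y\ge1$, it follows that $\E_1[Y^2\mid q]\le2\mu(q)^2$. By Chebyshev's
inequality,
\[
 \E_1[Y^{-1}\mid q]\le\frac2{\mu(q)}
 +\Prob_1\Bigl(Y<\frac{\mu(q)}2\Bigm|q\Bigr)\le\frac6{\mu(q)} .
\]

Now define the affine function
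\[
 X(q)=k_U+\sum_c\sum_{l\in U\cap A_c}q_l\,\partial_l\log m_c(0).
\]
The Hessian bound in Lemma~\ref{lem:hess} gives
$|\mu-X|\le(1+2\Theta^2)k_U$. Both $\mu$ and $X$ are at least $k_U$, so their
ratio lies between $1/C$ and $C$. Hence \eqref{eq:mom} also holds for $Y$,
with some constant $a=a_U$.

\emph{Step 3: conclusion.} Taking $U=\{l\}$ gives
$\E_1\log^4(y_l/a_{\{l\}})\le C$. Taking $U=A$, and using Jensen's inequality
$\E_1|y|\ge(\E_1|y|^{-1/2})^{-2}$, gives $\E_1\beta^2\le C$. By the
Cauchy--Schwarz inequality, the variance of $\log y_l$ under the tilted merge
is at most
\[
 \E_1\bigl[\beta\log^2(y_l/a_{\{l\}})\bigr]\le C ,
\]
uniformly in $p$ and $l$.
\end{proof}

\begin{lem}[Thinning Preserves Spread]\label{lem:emp}
Let $\hat\nu$ be the empirical law of $M=\lceil(N/\varepsilon)^{C_0}\rceil$
independent samples from a probability measure $\nu$ on $\Omega_v$. If $C_0$
is large enough, then $D(\hat\nu)\le D(\nu)+1$ with probability at least
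$1-\varepsilon/(4N)$.
\end{lem}

\begin{proof}
Consider the functions $w_v(y,p)(\log y_l)^j$, for $j=0,1,2$ and $l\in A_v$.
By Lemma~\ref{lem:few}, they are bounded by $N^C$ and are $N^C$-Lipschitz in
$p$. The simplex has an $N^{-C}$-net with $\exp(O(N\log N))$ points.
Hoeffding's inequality and a union bound show that, with the stated
probability, all their empirical means are within $(10\log N)^{-2}$ of their
expectations, uniformly in $p$.

The first two moments of $\log y_l$ under $\nu^p$ are ratios of these
expectations. The denominators are at least one, and
$0\le\log y_l\le\log N$. Each tilted variance therefore changes by at most
one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(ii) and (iii)]
In case (ii), the children of every non-root vertex are leaves, and leaves
have spread zero. By Proposition~\ref{prop:spread} and Lemma~\ref{lem:emp},
all stored measures have spread at most $D_0(\Theta)+1$, with probability at
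least $1-\varepsilon/4$.

For (iii), let $D=D_0(1)+1$ and $\theta_*=(24D^2)^{-1/2}\le1$. Suppose the
measures at all children of $v$ have spread at most $D$. Then
Proposition~\ref{prop:spread} applies with $\Theta=1$. By
Lemma~\ref{lem:emp}, $D(\nu_v)\le D$ except with conditional probability
$\varepsilon/(4N)$. By induction from the leaves, all spreads are at most $D$
with probability at least $1-\varepsilon/4$.

In both cases Lemma~\ref{lem:hess} gives $\mathrm H(\kappa,N)$ at every vertex
with a constant $\kappa$. Corollary~\ref{cor:impl} completes the proof.
\end{proof}

\section{Poisson--Kingman Partitions of Gamma Type}\label{sec:PK}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:few}(c), for any probability measure $\nu_c$,
\[
 \partial_h^2\log m_c\le\frac{\partial_h^2m_c}{m_c}
 \le C(\log N)^2\Bigl(\sum_{l\in A_c}|h_l|\Bigr)^2 .
\]
Thus $\mathrm H(C(\log N)^2,N)$ always holds.

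The product formula \eqref{eq:w} is no longer available, so we must bound the
cost of a step. In each merge, discard all seatings with
$e(\sigma_c)>b=CL$. As in \eqref{eq:tail}, this removes at most a fraction
$CN^2R\,2^{-b}$ of the merge. For large $C$ this is below half the tolerance
$\delta$ in Corollary~\ref{cor:impl}. The truncated $w_c$ has nonnegative
coefficients and is at least half the original. So Lemma~\ref{lem:few}, the
bound just proved and Proposition~\ref{prop:merge} remain valid for it, with
larger constants.

Group the remaining seatings by the table sizes within each species. There
are $N^{O(b)}$ groups, and their cardinalities are explicit multinomial
expressions. We can therefore evaluate the truncated $w_c$, and draw a
truncated seating, in time $N^{O(L)}$. Corollary~\ref{cor:impl} now gives
total time $(N/\varepsilon)^{O((\log N)^2)}$.

Finally, suppose \eqref{eq:levy} holds, and drop the index $v$. Put
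\[
 \psi(\gamma)=\int_0^\infty(1-e^{-\gamma s})\tau(s)\,ds,\qquad
 \psi^{(c)}(\gamma)=\int_0^\infty s^ce^{-\gamma s}\tau(s)\,ds .
\]
The Poisson--Kingman EPPF~\cite{Pit03} for block sizes with sum $n$ is
\[
 \p(c_1,\dots,c_K)=\frac1{\Gamma(n)}\int_0^\infty
 \gamma^{n-1}e^{-\psi(\gamma)}\prod_i\psi^{(c_i)}(\gamma)\,d\gamma .
\]
By \eqref{eq:levy},
\[
 \psi^{(c)}(\gamma)\le\theta\,\Gamma(c)(\gamma+a)^{-c},\qquad
 e^{-\psi(\gamma)}\le(1+\gamma/b)^{-\theta}
 \le(b/a)^\theta(1+\gamma/a)^{-\theta}.
\]
The gamma subordinator with rate $a$ has EPPF $\p_\theta$, so
$\p\le(b/a)^\theta\p_\theta$. Comparison with rate $b$ gives
$\p\ge(a/b)^\theta\p_\theta$ in the same way.
\end{proof}

\section{Hardness of Exact Evaluation}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Counting perfect matchings in $3$-regular bipartite graphs is
\#P-complete~\cite{DL}. Take such a graph, with vertices $1,\dots,r$ and edge
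set $E$, and use its vertices as species.

For each edge $\{l,j\}$, attach to the root a child with no individuals.
Below this child put a single leaf holding two individuals of species $l$ and
two of species $j$. At the root, place $k-3\ge0$ individuals of each species,
and $t\ge0$ individuals of distinct new species. All concentrations equal
one.

For unit concentration,
$\sum_\sigma\p_1(\sigma)p^{x(\sigma)}=\prod_l(p_l)_{y_l}/|y|!$. Apply this at
the leaf and then at its parent. The numbers of tables that the branch sends
to the root have generating polynomial
\[
 \frac1{24}\sum_{a,b\in\{1,2\}}\frac{(p_l)_a(p_j)_b}{(a+b)!}
 =\frac{p_lp_j}{576}\bigl(21+5p_l+5p_j+p_lp_j\bigr).
\]
Write
\[
 \prod_{\{l,j\}\in E}(21+5p_l+5p_j+p_lp_j)=\sum_za_zp^z,\qquad
 c_i(k)=\sum_{|z|=i}a_z\prod_l(k)_{z_l}.
\]
Inserting the Ewens weight at the root gives
\[
 \pc=576^{-\#E}\,\bigl((k-1)!\bigr)^r
 \sum_{i=0}^{3r}\frac{c_i(k)}{(rk+i+t)!}.
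\]

Multiply by $(rk+3r+t)!$. The coefficient of $c_i(k)$ in the sum becomes a
polynomial in $t$ of degree exactly $3r-i$. So the values at $t=0,\dots,3r$
determine every $c_i(k)$. Each $c_i$ is a polynomial in $k$ of degree at most
$3r$, so its values at $k=3,\dots,3r+3$ determine $c_i(-1)$. These
computations use polynomially many instances of polynomial size.

Let $u=7/5$, and let $\mathcal L$ be the linear functional with
$\mathcal L(p^z)=\prod_l(-1)_{z_l}u^{z_l}$. In each variable it sends $1$ to
$1$, $p_l$ to $-u$, and all higher powers to zero. Its value on the product
over edges is $\sum_ic_i(-1)u^i$, which we can now compute. Expand that
product using
\[
 21+5p_l+5p_j+p_lp_j
 =21\Bigl[\Bigl(1+\frac{5p_l}{21}\Bigr)\Bigl(1+\frac{5p_j}{21}\Bigr)
 -\frac4{441}\,p_lp_j\Bigr].
\]
A term of the expansion is indexed by the set of edges at which the second
summand is chosen. Under $\mathcal L$, a vertex meeting none of these edges
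contributes $1-5u/7=0$. A vertex meeting exactly one contributes $-u$, and a
vertex meeting more than one contributes zero. Only perfect matchings remain,
and
\[
 \sum_ic_i(-1)u^i=21^{\#E}\Bigl(-\frac4{225}\Bigr)^{r/2}
 \#\{\text{perfect matchings}\}.\qedhere
\]
\end{proof}

\end{document}
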